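\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Bx}{\mathrm{Box}}
\newcommand{\lev}{\mathsf{S}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Optimal Splitting Frequencies in Incremental $k$-d Trees for the Reeds-Shepp Vehicle}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
The Lie splitting strategy of Varricchio, Paden, Yershov and Frazzoli builds a $k$-d tree for a nonholonomic system by splitting along each privileged axis with a frequency proportional to its weight. We ask whether these are the right frequencies. We answer for the Reeds-Shepp vehicle, with uniformly random insertions and queries and with ball-hyperplane pruning. Up to logarithmic factors, the proposed sequence has expected query complexity $N^p$, where $p\approx0.138$ solves $(p+\frac32)^3(p+\frac72)=16$. The infimum of the exponent over all periodic sequences is approximately $0.090$. It calls for a heading frequency near $0.282$ instead of $1/4$, and it is approached by sequences that never split along the longitudinal axis. To remove the polynomial growth, we give an adaptive rule for which a search with a capped radius finds exact nearest neighbors in expected time $O(\log N)$, for random queries away from the boundary.
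\end{abstract}

\section{Introduction}

Anytime motion planners such as RRT$^*$ \cite{kf} alternate between adding a configuration to a database and asking for the stored configurations closest to a new sample. The incremental $k$-d tree \cite{bentley} suits this pattern, since an insertion follows one path and evaluates no distances. This matters for nonholonomic robots, where every distance is the value of an optimal control problem. Metric data structures \cite{kr,cover} have logarithmic query time under growth conditions, but they evaluate distances during insertion as well.

Varricchio, Paden, Yershov and Frazzoli \cite{vpyf} observed that axis-parallel cells are a poor match for the reachable sets of such robots. For the Reeds-Shepp vehicle they derived a query complexity of order $N^{1/6}\log N$ in a classic batch-built tree. Their remedy, the \emph{Lie splitting strategy}, cuts through each new point along one of its own privileged axes, and uses each axis with a frequency proportional to its weight. For the vehicle, half of the splits are lateral, a quarter are longitudinal and a quarter divide the headings. The method performed well in experiments, and its complexity was left open. Related developments appear in \cite{vf,thesis}.

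Much more is known for rectangular cells. Median splits were studied by Friedman, Bentley and Finkel \cite{fbf} and recently by Bazzani and Dasgupta \cite{bd}. For incremental trees, Chanzy, Devroye and Zamora-Cura \cite{cdz}, building on Flajolet and Puech \cite{fp}, showed that fluctuations in the shapes of the cells make even Euclidean nearest-neighbor search cost a small power of $N$ in expectation. This is the closest earlier result, and it suggests that Lie splitting is not logarithmic either. However, its calculations rest on side lengths that are products of independent uniform variables. The cells of a Lie tree are prisms over polygons whose sides have random directions.

In this work we ask a question that, to our knowledge, has not been raised: \emph{are the weights the right splitting frequencies, and does the tree need every privileged axis?} We consider the Reeds-Shepp vehicle, with independent uniform data and queries, and the incremental build and query algorithms of \cite{vpyf}. Both answers are negative. Our contributions are the following. (i) We prove a polynomial lower bound for every periodic splitting sequence, and match it up to logarithmic factors whenever at least half of the splits are lateral and at most a quarter are longitudinal. (ii) This gives the exponent of the sequence in \cite{vpyf}, about $0.138$, and the infimum over all periodic sequences, about $0.090$. The infimum is approached without any longitudinal splits. (iii) We give an adaptive rule that answers queries of radius $\rho$ in expected time $O(\log N+N\rho^4)$. With a capped radius, it answers nearest-neighbor queries away from the boundary in expected time $O(\log N)$.

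Two effects of nonholonomy drive these results. First, lateral splits at different headings are not parallel, so they cut across any polygon that has become too long. They can therefore do the work of longitudinal splits. Second, for the same reason, a thin ball can cross all the planes bounding a cell while missing the cell itself. This penalizes wide ranges of headings and moves the best frequencies away from the weights.

Sections \ref{sec:geo} and \ref{sec:tree} describe the vehicle and the data structure. Section \ref{sec:cells} studies the shapes of the cells, and Section \ref{sec:analysis} derives the complexity of periodic sequences. Section \ref{sec:adaptive} presents the adaptive rule.

\section{Geometry of the Reeds-Shepp Vehicle}\label{sec:geo}

A configuration is a point $q=(z,\theta)\in\R^2\times\R$. Its privileged axes are the \emph{longitudinal} axis $\hat f(\theta)=(\cos\theta,\sin\theta)$, the \emph{lateral} axis $\hat l(\theta)=(-\sin\theta,\cos\theta)$ and the \emph{heading} axis $\hat\theta$, with weights $1$, $2$ and $1$. The vehicle \cite{rs} obeys
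\[
\dot z=u_1\hat f(\theta),\qquad \dot\theta=u_1u_2,\qquad u_1,u_2\in[-1,1].
\]
Distance is minimum travel time, and $\B(q,\rho)$ is the closed ball of radius $\rho$. Headings are real numbers and are not reduced modulo $2\pi$. We return to this convention at the end of Section \ref{sec:analysis}.

Define
\begin{align*}
D(\theta,\rho)&=\{x\hat f(\theta)+y\hat l(\theta):|x|\le\rho,\ |y|\le\rho^2\},\\
\Bx(q,\rho)&=(z+D(\theta,\rho))\times[\theta-\rho,\theta+\rho].
\end{align*}
There is a constant $K\ge1$ such that, for all $q$,
\begin{equation}\label{eq:bb}
\B(q,\rho)\subset\Bx(q,\rho)\quad(\rho>0),\qquad
\Bx(q,\rho)\subset\B(q,K\rho)\quad(0<\rho\le14).
\end{equation}
The first inclusion follows by integrating the dynamics. For small $\rho$ the second is the ball-box theorem \cite{montgomery,vpyf}. It extends to any bounded range of $\rho$, because the distance is invariant under rigid motions and bounded on compact sets.

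We write $|\cdot|$ for Lebesgue measure and $X\lesssim Y$ for $X\le CY$. Constants $c,C>0$ may change from line to line. They depend only on the splitting rule and on the number $m$ of neighbors sought. The size $N$ of the database is large.

\section{The Incremental $k$-d Tree}\label{sec:tree}

The data points $X_1,X_2,\dots$ and the query $q$ are independent and uniform in $\M=[0,1]^2\times[0,2\pi]$.

\subsection{Build and query algorithms}

We recall Algorithms 1 and 3 of \cite{vpyf}.

\smallskip\noindent\textbf{Insertion.}
The root has cell $\M$. A new point $(z_0,\theta_0)$ descends to the unoccupied cell containing it and is stored there. It splits that cell by a plane through itself with normal $\hat l(\theta_0)$, $\hat f(\theta_0)$ or $\hat\theta$. We call the first two kinds of split \emph{planar}. Inserting all the points fills the infinite binary tree, and the first $N$ points occupy a subtree $\T_N$.

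\smallskip\noindent\textbf{Splitting sequence.}
A \emph{periodic sequence} prescribes the kind of split as a periodic function of the depth. Its lateral, longitudinal and heading frequencies are denoted $\lambda$, $\varphi$ and $\tau$. The sequence proposed in \cite{vpyf} is $(\hat l,\hat l,\hat f,\hat\theta)$.

\smallskip\noindent\textbf{Query.}
The search keeps the $m$ closest points seen so far. The \emph{current radius} $R$ is the distance to the $m$-th of them, and is initially infinite. A call at an unoccupied vertex returns at once. At an occupied vertex, the search first recurses into the child on the side of $q$ and then examines the stored point. Finally, it recurses into the other child if the ball-hyperplane test succeeds.

\smallskip\noindent\textbf{Ball-hyperplane test.}
The test must succeed if $\B(q,R)$ meets the splitting plane, and fail if $\Bx(q,R)$ misses it. Both the exact test and the outer box bound of \cite{vpyf} qualify.

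\smallskip
The cost $\mathcal C_N$ is the number of points examined. Expectations are taken over both the data and the query.

\subsection{Random cells}

The \emph{halfspaces of a vertex} $v$ are the six closed halfspaces bounding $\M$, together with one closed halfspace for each strict ancestor of $v$. Their intersection is the cell of $v$. It is a product $P_v\times I_v$ of a convex polygon and an interval. Set
\[
A_v=|P_v|,\quad a_v=\operatorname{diam}P_v,\quad b_v=|I_v|,\quad V_v=\frac{A_vb_v}{2\pi},\quad r_v=V_v^{1/4}.
\]
Thus $V_v$ is the probability of the cell, and a ball of radius $r_v$ has comparable volume. We often omit the subscript $v$, and we mark its children by $\pm$.

Let $\E_v$ denote expectation given the points stored at the strict ancestors of $v$. Under this conditioning the point $(z_0,\theta_0)$ stored at $v$ is uniform in $P\times I$. Hence $V_\pm=U_\pm V$, where $U_-=U$ is uniform on $[0,1]$ and $U_+=1-U$. At a planar split $U$ is uniform for each value of $\theta_0$, so it is independent of $\theta_0$. In all cases,
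\begin{equation}\label{eq:U}
\E_v\sum_\pm U_\pm^g=\frac2{g+1}\qquad(g\ge0).
\end{equation}
For a quantity $F_v$ attached to the vertices, its expected sum over the vertices of depth $n$ is denoted $\lev_n[F]$.

The points that arrive after the parent of $v$ are independent of the earlier ones. So, given the strict ancestors of $v$, the number of vertices of $\T_N$ in the subtree of $v$ is stochastically dominated by a binomial variable with parameters $N$ and $V_v$.

Fix a large constant $C_0$, and put $H=\lceil C_0\log N\rceil$ and $\varepsilon=H/N$. The following event $\mathcal G$ has probability $1-O(1/N)$:
\begin{itemize}
\item every vertex of $\T_N$ has depth at most $H$;
\item every convex subset of $\M$ of volume at least $\varepsilon$ has $m$ or more of the first $N$ points in its interior.
\end{itemize}
Indeed, the first property fails only if some subtree rooted at depth $H$ holds two points. This has probability at most $N^2\lev_H[V^2]=N^2(2/3)^H$. For the second, cut the set into $m$ convex pieces of equal volume. Each piece contains an open tetrahedron with a fixed fraction of its volume. Tetrahedra have finite VC-dimension, so by the $\varepsilon$-net theorem \cite{hw}, with probability at least $1-1/N$ the sample meets all those in $\M$ of volume at least $C(\log N)/N$.

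\section{Geometry of the Cells}\label{sec:cells}

\subsection{Cells fill their bounding boxes}

For a heading $\theta$, let $w_f$ and $w_l$ be the widths of $P$ along $\hat f(\theta)$ and $\hat l(\theta)$. The number
\[
\mu=\max_{\theta\in I}\frac{w_fw_l}{A}\ \ge1
\]
measures how badly $P$ fits the body frames of its own headings. Let $\psi$ be the direction of a diameter of $P$, and put $\chi(\theta)=|\sin(\theta-\psi)\cos(\theta-\psi)|$ and $\sigma=\max_I\chi$. Then $\sigma\gtrsim b$, and projecting the diameter on the two axes gives
\begin{equation}\label{eq:diam}
a^2b\lesssim\sigma a^2\le\mu A.
\end{equation}
A polygon that is too long for its range of headings therefore has large $\mu$. The next lemma shows that \emph{either} kind of planar split corrects this.

\begin{lemma}\label{lem:mu}
At a heading split, $\mu_\pm\le\mu$. There is a constant $\beta<1$ such that, at every planar split and for every $g\in[\frac12,2]$,
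\[
\E_v\sum_\pm U_\pm^g\mu_\pm\le\frac2{g+1}\,(\beta\mu+C).
\]
\end{lemma}

\begin{proof}
A heading split keeps $P$ and shrinks $I$, which gives the first claim.

Consider a planar split with unit normal $\nu$. Let $e$ be a unit vector of direction $\psi$, and let $w$ be the width of $P$ perpendicular to $e$. Then $w\le a$ and $aw\le2A$. Put $\xi=|\ip\nu e|$. For both kinds of split, $\xi\ge\chi(\theta_0)$.

The width of $P$ along $\nu$ is at most $a\xi+w$, and the split divides it into fractions $s_-$ and $s_+$ with $s_-+s_+=1$. The homothety of ratio $s_\pm$ about an extreme point of $P$ in direction $\pm\nu$ maps $P$ into $P_\pm$. Therefore
\begin{equation}\label{eq:s}
s_\pm^2\le U_\pm .
\end{equation}
The width $e_\pm$ of $P_\pm$ along $e$ satisfies $\xi e_\pm\le s_\pm(a\xi+w)+w$ and $e_\pm\le a$. Hence
\[
e_\pm\le s_\pm a+\zeta,\qquad \zeta=\min\{a,\ 2w/\chi(\theta_0)\}.
\]
The polygon $P_\pm$ lies in an $e_\pm\times w$ rectangle. At any heading $\theta\in I$, the bounding box of this rectangle has area $(e_\pm^2+w^2)\chi(\theta)+e_\pm w\le\sigma e_\pm^2+3A$. By \eqref{eq:diam}, for every $\eta>0$,
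\begin{equation}\label{eq:child}
U_\pm\mu_\pm\le(1+\eta)s_\pm^2\,\mu+(1+\eta^{-1})\,\sigma\zeta^2/A+3.
\end{equation}

We claim that $\sigma\,\E_v\zeta^2\lesssim A$. If $\sigma>2b$, then $\chi\ge\sigma/2$ on $I$, since $\chi$ is $1$-Lipschitz, and so $\zeta^2\le4aw/\sigma$. If $\sigma\le2b$, then, since $\theta_0$ is uniform in $I$ and $\chi$ vanishes only to first order,
\[
\sigma\,\E_v\zeta^2\le2\int_0^{2\pi}\min\{a^2,4w^2/\chi(\theta)^2\}\,d\theta\lesssim aw.
\]
This proves the claim.

When $U\in[\frac13,\frac23]$, the smaller of $s_\pm$ satisfies $s_\pm^2\le\frac14\le\frac34U_\pm$. With \eqref{eq:U} and \eqref{eq:s}, this gives
\[
\E_v\sum_\pm U_\pm^{g-1}s_\pm^2\le\frac2{g+1}-\frac1{108}.
\]
Now multiply \eqref{eq:child} by $U_\pm^{g-1}$, sum and take expectations, recalling that $U$ and $\theta_0$ are independent. A small fixed $\eta$ gives the result. \qed
\end{proof}

\subsection{The queries that reach a cell}

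Let
\[
\Gamma_v(\rho)=\{q\in\R^3:\Bx(q,\rho)\text{ meets each halfspace of }v\}.
\]
A search whose radius never exceeds $\rho$ can reach $v$ only if $q\in\Gamma_v(\rho)$. The box need not meet the cell itself. We put $L=14(K+1)$ and $\Gamma_v=\Gamma_v(Lr_v)$.

To describe the planar sections of this set, let $\bar\rho=2L^2r$. Write the halfspaces of $v$ that constrain the position as halfplanes $\{\ip\nu z\le h\}$. For $\theta\in I$, let $Q(\theta)\supset P$ be the polygon defined by the relaxed constraints
\begin{equation}\label{eq:Q}
\ip\nu z\le h+\bar\rho\,|\ip\nu{\hat f(\theta)}|+\bar\rho^2\,|\ip\nu{\hat l(\theta)}|.
\end{equation}
These say that $z+D(\theta,\bar\rho)$ meets each halfplane. Let $Q=\bigcup_{\theta\in I}Q(\theta)$, and let $W$ be the largest width of $Q$ along a direction $\hat l(\theta)$ with $\theta\in I$.

We will use the following observation:
\begin{equation}\label{eq:hom}
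\begin{gathered}
Q(\theta)\text{ lies in a translate of }(1+t_1+t_2)P,\\
t_1=2\bar\rho\,w_l/A,\qquad t_2=2\bar\rho^2w_f/A.
\end{gathered}
\end{equation}
To see it, note that $P$ has a chord along $\hat f$ of length at least $A/w_l$ and a chord along $\hat l$ of length at least $A/w_f$. If $z_1,z_2$ are their midpoints, then
\[
D(\theta,\bar\rho)\subset t_1(P-z_1)+t_2(P-z_2)=(t_1+t_2)(P-z_*)
\]
for some $z_*\in P$. With the origin at $z_*$, the right side of \eqref{eq:Q} is therefore at most $(1+t_1+t_2)h$.

\begin{lemma}\label{lem:vol}
Every vertex satisfies $|\Gamma_v|\lesssim(b+r)(\mu A+rW)$.
\end{lemma}

\begin{proof}
If $(z,\theta')\in\Gamma_v$, then the point $\theta\in I$ nearest to $\theta'$ satisfies $|\theta-\theta'|\le Lr$. It follows that $D(\theta',Lr)\subset D(\theta,\bar\rho)$, so $z\in Q(\theta)$. It suffices to show that $|Q(\theta)|\lesssim\mu A+rW$.

Let $Q^\circ$ be defined by \eqref{eq:Q} without the term containing $\hat f$. The proof of \eqref{eq:hom} gives $|Q^\circ|\le(1+t_2)^2A$. By \eqref{eq:diam}, $t_2^2\lesssim a^2b/A\lesssim\mu$.

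If both points $z\pm\bar\rho\hat f(\theta)$ lie in $Q(\theta)$, then $z\in Q^\circ$. So on each line along $\hat f(\theta)$, the chord of $Q(\theta)$ is at most $2\bar\rho$ longer than the chord of $Q^\circ$. Hence $|Q(\theta)|\le|Q^\circ|+2\bar\rho W$. \qed
\end{proof}

Up to an additive error, the width $W$ shrinks on average as fast as the side of a rectangle.

\begin{lemma}\label{lem:W}
At every split, $W_\pm\le W$. At a lateral split, for every $g\ge0$,
\[
\E_v\sum_\pm U_\pm^gW_\pm\le\frac2{g+2}\,W+C\mu r(r+b).
\]
\end{lemma}

\begin{proof}
Passing to a child adds a constraint and shrinks $r$ and $I$. So $Q_\pm\subset Q$, and the first claim follows.

Put $\Delta=\mu r(r+b)$ and fix $z\in P$. For $\theta,\theta'\in I$ and $x\in Q(\theta)$, observation \eqref{eq:hom} gives
\[
|\ip{x-z}{\hat l(\theta')-\hat l(\theta)}|\le(1+t_1+t_2)(bw_f+b^2a)\lesssim\Delta .
\]
The last step uses $bw_f+b^2a\lesssim ab$ and four consequences of \eqref{eq:diam} and the definition of $\mu$:
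\[
ab\lesssim\mu r^2,\qquad t_2ab\lesssim\mu r^2,\qquad t_1bw_f\lesssim\mu rb,\qquad t_1b^2a\lesssim\mu rb.
\]
Thus the widths of any subset of $Q$ along the directions $\hat l(\theta')$, $\theta'\in I$, agree to within $O(\Delta)$.

Condition on $\theta_0$ and use the coordinate $y=\ip{\cdot}{\hat l(\theta_0)}$. Let $y_-$ and $y_+$ be its infimum and supremum on $Q$, so that $Y=y_+-y_-\le W$. Let $s(u)$ be the $u$-quantile of $y$ for a uniform point of $P$. The split is at $y=s(U)$, and \eqref{eq:Q} relaxes the new constraint by at most $\bar\rho b+\bar\rho^2\lesssim\Delta$. Therefore
\[
W_-\le s(U)-y_-+C\Delta,\qquad W_+\le y_+-s(U)+C\Delta.
\]
Up to $O(\Delta)$, the conditional expectation of $\sum_\pm U_\pm^gW_\pm$ is then at most
\[
\int_0^1u^g\big(Y+s(u)-s(1-u)\big)\,du=\frac{2Y}{g+2}+\int_0^1u^gJ(u)\,du,
\]
where $J(u)=(1-2u)Y-s(1-u)+s(u)$. Since $J(1-u)=-J(u)$ and $u^g$ is nondecreasing, it is enough to show that $J\ge0$ on $[0,\frac12]$.

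The density $k$ of $y$ is proportional to the chord length of $P$, so it is concave on its support. We have $s'=1/k(s)$, and the derivative of $k(s(u))^2$ is $2k'(s(u))$, which is nonincreasing. So $k(s)^2$ is concave and $s'=(k(s)^2)^{-1/2}$ is convex. The mean of a convex function over $[u,1-u]$ is at most its mean over $[0,1]$. Hence $s(1-u)-s(u)\le(1-2u)Y$, as required. \qed
\end{proof}

\section{Complexity Analysis}\label{sec:analysis}

The sets $\Gamma_v$ describe searches with a small radius, whereas a nearest-neighbor query starts with an infinite one. We first show that this costs only logarithmic factors. The lemma applies to periodic sequences and to the adaptive rule of Section \ref{sec:adaptive}.

\begin{lemma}\label{lem:dfs}
If $p\ge0$ and $\sup_n\lev_n\big[V^p|\Gamma|\big]<\infty$, then $\E\,\mathcal C_N=O(N^p\log^4N)$.
\end{lemma}

\begin{proof}
Call $\rho=2^jN^{-1/4}$ a \emph{scale} if $j\ge0$ is an integer and $\rho\le14$. At the largest scale, $\Bx(q,\rho)\supset\M$ for every $q\in\M$.

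Fix a vertex $v\in\T_N$ and a scale $\rho$. Let $Z$ be the set of queries $q\in\M$ that examine $v$ and for which $\rho$ is the least scale with $q\in\Gamma_v(\rho)$. Let $w$ be the last vertex with $14r_w\ge\rho$ on the path from the root to $v$, inclusive. We claim that on the event $\mathcal G$,
\begin{equation}\label{eq:Z}
|Z|\lesssim H\varepsilon\rho^{-4}\,|\Gamma_w|.
\end{equation}
At the smallest scale this follows from $Z\subset\Gamma_w$.

At any other scale, take $q\in Z$. The box $\Bx(q,\rho/2)$ misses the halfspace contributed by some ancestor $u$ of $v$. The search crossed the plane of $u$, so it had $R>\rho/2$ at that moment.

Since $q$ is outside the cell of $v$, it lies in the cell $O$ of a sibling of a vertex on the path to $v$. The subtree of that sibling had been searched before the test at $u$. Each of its points was either examined, or pruned while being at distance at least $R$ from $q$. Hence fewer than $m$ of them lie in $\B(q,\rho/2)$. By $\mathcal G$ and \eqref{eq:bb},
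\[
|O\cap\Bx(q,\rho/(2K))|<\varepsilon.
\]
As $O$ is convex and contains $q$, a homothety about $q$ gives $|O\cap\Bx(q,2\rho)|\le(4K)^6\varepsilon$. This box contains every ball of radius $\rho$ that contains $q$. There are at most $H$ possible cells $O$, so every ball of radius $\rho$ meets $Z$ in volume $O(H\varepsilon)$.

Now take a maximal $\rho$-separated subset of $Z$. The balls of radius $\rho$ about its points cover $Z$. The balls of radius $\rho/3$ are disjoint, and by \eqref{eq:bb} they have volume at least $c\rho^4$ and lie in $\Gamma_w((K+1)\rho)\subset\Gamma_w$. This proves \eqref{eq:Z}.

For fixed $\rho$ and $w$, the corresponding vertices $v$ are $w$ itself and the vertices in the subtrees of those children with $V_\pm<(\rho/14)^4$. Given the strict ancestors of $w$, which determine $\Gamma_w$, their expected number is at most $1+2N\rho^4\le3N\rho^4$. Also, $1\lesssim(NV_w)^p$. Each scale therefore contributes at most
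\[
CH\varepsilon N\cdot N^p\sum_{n\le H}\lev_n\big[V^p|\Gamma|\big]\lesssim N^p\log^3N
\]
to the expected cost. There are $O(\log N)$ scales, and the complement of $\mathcal G$ contributes $O(1)$. \qed
\end{proof}

For $\tau\in[0,1]$, let $p(\tau)$ be the least $p\ge0$ that satisfies both
\begin{align}
(p+\tfrac94)^{1-\tau}(p+\tfrac54)^{\tau}&\ge2,\label{eq:p1}\\
(p+\tfrac32)^{1-\tau}(p+\tfrac72)^{\tau}&\ge2.\label{eq:p2}
\end{align}
Both hold at $p=\frac34$. At $p=0.08$ the first requires $\tau<0.273$ and the second requires $\tau>0.288$. Thus $0.08<p(\tau)\le\frac34$, and at $p=p(\tau)$ at least one of them is an equality.

\begin{theorem}\label{thm:main}
In the model of Section \ref{sec:tree}, every periodic sequence with heading frequency $\tau$ satisfies
\[
\E\,\mathcal C_N=\Omega\big(N^{p(\tau)}/\log^2N\big).
\]
If its lateral and longitudinal frequencies satisfy $\lambda\ge\frac12$ and $0\le\varphi\le\frac14$, then also
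\[
\E\,\mathcal C_N=O\big(N^{p(\tau)}\log^4N\big).
\]
\end{theorem}

\begin{proof}
Write $p=p(\tau)$. By \eqref{eq:U}, the sum $\lev_n[A^gb^h]$ is multiplied by exactly $2/(g+1)$ at a planar level and by $2/(h+1)$ at a heading level. Up to constant factors, the two quantities
\[
F^{(1)}=V^p\,rA,\qquad F^{(2)}=V^p\,r^2b^2
\]
have this form, with $(g,h)=(p+\frac54,p+\frac14)$ and $(g,h)=(p+\frac12,p+\frac52)$. So \eqref{eq:p1} and \eqref{eq:p2} say that $\lev_n[F^{(1)}]$ and $\lev_n[F^{(2)}]$ are bounded in $n$. In the case of equality, the corresponding sum is periodic and hence also bounded below.

\smallskip\noindent\emph{Upper bound.}
Let $F$ be one of $F^{(1)}$, $F^{(2)}$ and $V^{p+1}$, and put $x_n=\lev_n[\mu F]/\lev_n[F]$. By Lemma \ref{lem:mu}, $x_{n+1}\le x_n$ at heading levels and $x_{n+1}\le\beta x_n+C$ at planar levels. Thus $\lev_n[\mu F]$ is bounded in all three cases. By Lemma \ref{lem:vol},
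\[
V^p|\Gamma|\lesssim\mu V^{p+1}+\mu F^{(1)}+V^prbW+V^pr^2W.
\]
It remains to bound the level sums of the last two terms. By Lemma \ref{lem:W}, passing to the next level multiplies them by at most the following factors, apart from an additive error at lateral levels:
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{c|ccc}
&\quad\text{lateral}\quad&\quad\text{longitudinal}\quad&\quad\text{heading}\quad\\\hline
V^prbW\ &2/(p+\frac94)&2/(p+\frac54)&2/(p+\frac94)\\
V^pr^2W\ &2/(p+\frac52)&2/(p+\frac32)&2/(p+\frac32)
\end{array}
\]
The error is at most
\[
C\,\lev_n[\mu V^pr^2(r+b)^2]\lesssim\lev_n[\mu V^{p+1}]+\lev_n[\mu F^{(2)}]\lesssim1.
\]
In each row, the product of the factors over a period is less than $1$. For the first row this follows from $\varphi\le\frac14$, $p>0.08$ and $1.33\cdot2.33^3>16$. For the second it follows from $\lambda\ge\frac12$ and $1.58\cdot2.58>4$. Both level sums are therefore bounded, and Lemma \ref{lem:dfs} applies.

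\smallskip\noindent\emph{Lower bound: a family of cells.}
Choose $i=1$ if \eqref{eq:p1} is an equality, and $i=2$ otherwise. Let $F=F^{(i)}$, with exponents $(g,h)$ as above. If $i=2$, then $p\le\frac12$ and $\tau<1$.

We use the standard tagged-branch change of measure from fragmentation theory \cite{bertoin}; see \cite{curien} for fragmentation methods in search trees. Generate a random branch $v_0,v_1,\dots$ by biasing each choice of a stored point and a child by $U_\pm^g$ at planar levels and by $U_\pm^h$ at heading levels. For every nonnegative function $\Phi$ of the path to a vertex,
\begin{equation}\label{eq:spine}
\lev_n[F\Phi]=\lev_n[F]\;\E\,\Phi(v_n)\gtrsim\E\,\Phi(v_n).
\end{equation}
The volume fractions along the branch are independent, with density $(g+1)u^g$ or $(h+1)u^h$. As $g,h\le3$, each is at most $\frac12$ with probability at least $\frac1{16}$. Since $C_0$ is large, the volume falls below $4H/N$ by depth $H$ with probability tending to $1$.

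If $i=2$, fix a depth that comes after three planar levels. Making a fixed choice at each heading split, we obtain at least eight polygons of this depth that tile the square. Almost surely no split passes through a corner of the square, so one of these polygons contains no corner. Hence, for some fixed $\delta>0$, the polygon of the branch at this depth has distance at least $\delta$ from all four corners with positive probability.

Let $\mathcal L$ be the set of vertices $v$ of depth at most $H$ that are the first on their path with $V_v<4H/N$. If $i=2$, keep only those whose polygon has distance at least $\delta$ from the corners. The random branch meets $\mathcal L$ with probability at least $c$. Summing \eqref{eq:spine} over $n$ gives
\begin{equation}\label{eq:L}
\E\sum_{v\in\mathcal L}F_v\gtrsim1.
\end{equation}
Each depth contains at most $N/(4H)$ parents of vertices in $\mathcal L$, so $\mathcal L$ has at most $N/2$ elements.

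\smallskip\noindent\emph{Lower bound: the queries that reach them.}
Let $\rho=N^{-1/4}$. We claim that
\begin{equation}\label{eq:many}
\E\sum_{v\in\mathcal L}|\M\cap\Gamma_v(\rho)|\gtrsim N^p/H^2.
\end{equation}
For $i=1$, take $z\in P$ and $\theta\in[0,2\pi]$ within $\rho$ of $I$. These queries show that
\[
|\M\cap\Gamma_v(\rho)|\ge\rho A\gtrsim\rho\,(N/H)^{p+1/4}F_v.
\]
With \eqref{eq:L} and $p\le\frac34$, this gives \eqref{eq:many}.

For $i=2$, the polygon is defined by at most $H+4$ halfplanes. Put $\gamma=cb/H$ with $c$ small. Then at least half of the headings $\theta\in I$ satisfy $|\ip\nu{\hat f(\theta)}|\ge\gamma$ for all of their unit normals $\nu$. Fix $z_*\in P$, take such a heading, and let
\[
z=z_*+x\hat f(\theta)+y\hat l(\theta),\qquad|x|\le\rho/2,\quad|y|\le\gamma\rho/2.
\]
Then $\ip\nu{z-z_*}\le\rho|\ip\nu{\hat f(\theta)}|$, so each halfplane contains one of the points $z\pm\rho\hat f(\theta)$. Thus $(z,\theta)\in\Gamma_v(\rho)$. For large $N$, this rectangle of positions meets at most one side of the square. It is symmetric about $z_*$, so at least half of it lies in the square. Therefore
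\[
|\M\cap\Gamma_v(\rho)|\gtrsim\rho^2b^2/H\gtrsim\rho^2H^{-1}(N/H)^{p+1/2}F_v .
\]
With \eqref{eq:L} and $p\le\frac12$, this again gives \eqref{eq:many}.

Let $G_v$ be the set of points of $\M\cap\Gamma_v(\rho)$ farther than $K\rho$ from all points stored at strict ancestors of $v$. The volume removed, summed over $\mathcal L$, is $O(NH\rho^4)=O(H)$. So \eqref{eq:many} also holds for the sets $G_v$.

\smallskip\noindent\emph{Lower bound: counting the calls.}
Let the data arrive at the times of a Poisson process of rate $1$. Call $v\in\mathcal L$ \emph{active} if $q\in G_v$, the parent of $v$ is occupied by time $N/2$, and no point falls in $\B(q,K\rho)$ by time $2N$.

Given the points stored at the strict ancestors $u$ of $v$, the parent is occupied after a mean time $\sum_u1/V_u\le N/4$. So the second condition has probability at least $\frac12$. Given also their arrival times, the remaining points form the original Poisson process restricted to a subset of space-time. For $q\in G_v$, the third condition thus has probability at least $\exp(-2N|\B(q,K\rho)|)\ge c$. The expected number of active vertices is therefore at least $cN^p/H^2$.

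Except with probability $e^{-cN}$, the $N$-th point arrives between times $N/2$ and $2N$. In that case, if $v$ is active, its parent is in $\T_N$ and the query has $R>K\rho$ throughout. By \eqref{eq:bb}, every test needed to reach $v$ succeeds, and the search makes a call at $v$. There are at most $2\,\mathcal C_N+1$ calls, and the lower bound follows. \qed
\end{proof}

\begin{corollary}
In the same model, the infimum of the query exponent over all periodic sequences is $p_*\approx0.0900$. Here $(p_*,\tau_*)$, with $\tau_*\approx0.2817$, is the unique point at which \eqref{eq:p1} and \eqref{eq:p2} are both equalities. The infimum can be approached only if $\tau\to\tau_*$, and it is approached by sequences with no longitudinal splits.
\end{corollary}

\begin{proof}
The value of $p$ giving equality is strictly increasing in $\tau$ for \eqref{eq:p1} and strictly decreasing for \eqref{eq:p2}. Their maximum $p(\tau)$ is continuous and has its unique minimum where the two agree. Apply the lower bound of Theorem \ref{thm:main} to all sequences. Apply the upper bound with $\varphi=0$ and rational $\tau$ tending to $\tau_*$. \qed
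\end{proof}

\noindent\emph{Example (Exponents of short sequences).}
For the sequence of \cite{vpyf}, condition \eqref{eq:p2} is the binding one, and it reads $(p+\frac32)^3(p+\frac72)=16$. Both bounds of Theorem \ref{thm:main} apply to each row below.
\[
\renewcommand{\arraystretch}{1.25}
\begin{array}{l|c|c}
\text{period of the sequence}&\quad\tau\quad&\ \text{exponent}\ \\\hline
\hat l,\hat l,\hat f,\hat\theta\quad\text{(proportional to the weights)}\ &1/4&0.1383\\
\hat l,\hat l,\hat l,\hat\theta&1/4&0.1383\\
\hat l,\hat l,\hat\theta&1/3&0.1449\\
\hat l,\hat l,\hat\theta,\hat l,\hat l,\hat l,\hat\theta&2/7&0.0944
\end{array}
\]

\paragraph{Remark.}
Stronger pruning does not make a periodic sequence logarithmic. Suppose the search enters a far child only when the current ball meets its cell. For $i=1$, the boxes in the lower bound already meet the cell. For $i=2$, use instead $\theta\in I$ and $z\in z_*+D(\theta,\rho)$, a set of volume at least $c\rho^3b$, together with $F=V^pr^3b$. The same proof applies with \eqref{eq:p2} replaced by $(p+\frac74)^{1-\tau}(p+\frac{11}4)^\tau\ge2$. At $p=0.046$ this requires $\tau>0.243$, while \eqref{eq:p1} requires $\tau<0.242$. The expected cost is thus $\Omega(N^{0.046})$.

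\paragraph{Remark.}
Headings modulo $2\pi$ can be handled by keeping the queue and repeating the search for each of the boundedly many lifts $q'=(z,\theta+2\pi j)$ with $\Bx(q',R)\cap\M\ne\emptyset$. Theorem \ref{thm:main} holds for this procedure too. The first search gives the lower bound. A later search has $R>\rho/2$ only if $\B(q,\rho/2)$ contains fewer than $m$ data points. So the proof of Lemma \ref{lem:dfs} applies to it with $O=\M$, after enlarging the constant $14$.

\section{An Adaptive Splitting Strategy}\label{sec:adaptive}

The two cases of the lower bound come from cells whose range of headings is much smaller or much larger than $r$. Lemma \ref{lem:mu} corrects the polygon automatically, but a periodic sequence has no way to correct the ratio $b/r$. This suggests the following rule:
\begin{center}
\emph{split along $\hat\theta$ if $b_v>V_v^{1/4}$, and along $\hat l$ otherwise.}
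\end{center}
Choosing the axis from the shape of the cell is the idea behind the squarish $k$-d trees of Devroye, Jabbour and Zamora-Cura \cite{squarish}. Here a single comparison controls all three dimensions. It needs the area of one polygon, obtained by clipping that of the parent, and no distance evaluations.

A search is \emph{capped at $\rho$} if its current radius never exceeds $\rho$. Examples are a range query of radius $\rho$, and a nearest-neighbor query started with $R=\rho$.

\begin{theorem}\label{thm:adaptive}
In the model of Section \ref{sec:tree}, the adaptive rule has the following properties.
\begin{enumerate}
\item[(a)] A search capped at $\rho\le1$ examines $O(\log N+N\rho^4)$ points in expectation.
\item[(b)] If $q$ is instead uniform in a fixed closed box in the interior of $\M$, its exact $m$ nearest neighbors can be found by examining $O(\log N)$ points in expectation. The constant depends on the box.
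\item[(c)] The uncapped query satisfies $\E\,\mathcal C_N=O(\log^4N)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $y=b/r$ and $\omega=W/r^2$. Lemma \ref{lem:vol} becomes
\begin{equation}\label{eq:norm}
|\Gamma|\lesssim V(\mu+\mu/y+y\omega+\omega).
\end{equation}
A lateral split has $y\le1$ and $y_\pm=U_\pm^{-1/4}y$. A heading split has $y>1$ and $y_\pm=U_\pm^{3/4}y$. At a lateral split, the error in Lemma \ref{lem:W} is at most $Cr^2\mu/y$.

We build a Lyapunov function for the operators $\mathcal P_\eta F=\E_v\sum_\pm U_\pm^{1-\eta}F_\pm$. Fix $\delta\in(0,1)$ with $8\beta<8-\delta$. Equation \eqref{eq:U} and Lemmas \ref{lem:mu} and \ref{lem:W} give the following upper bounds on $\mathcal P_0F_i$:
\[
\renewcommand{\arraystretch}{1.35}
\begin{array}{l|c|c}
&\quad\text{lateral split}\quad&\quad\text{heading split}\quad\\\hline
F_1=\mu y^\delta\ &\frac{8\beta}{8-\delta}F_1+C&\frac8{8+3\delta}F_1\\
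F_2=1/y&\frac89F_2&C\\
F_3=\mu/y&\frac89F_3+CF_2&CF_1\\
F_4=y\omega&\frac89F_4+CF_3&\frac89F_4\\
F_5=\omega&\frac45F_5+CF_3&CF_4
\end{array}
\]
In each row the coefficient of $F_i$ is less than $1$, and the other terms are constants or come from earlier rows. The coefficients in the lemmas are continuous in $g$, so the same is true of $\mathcal P_\eta$ for a small fixed $\eta\in(0,\frac14)$.

Consequently, for small $\kappa>0$, the function $F=\sum_i\kappa^iF_i$ satisfies
\begin{equation}\label{eq:drift}
\mathcal P_0F\le\mathcal P_\eta F\le\beta'F+C
\end{equation}
with $\beta'<1$. Since $\mu\le F_1+F_3$, inequality \eqref{eq:norm} gives $|\Gamma|\lesssim VF$. Since $\lev_n[V]=1$, inequality \eqref{eq:drift} shows that $\lev_n[VF]$ is bounded. Part (c) now follows from Lemma \ref{lem:dfs} with $p=0$.

For (a), call a vertex $w$ \emph{large} if $V_w\ge\rho^4$. The capped search enters the subtree of a large vertex $w$ only if $q\in\Gamma_w$. The expected number of large vertices examined is therefore at most $O(1)+\sum_{n\le H}\lev_n[|\Gamma|]=O(\log N)$.

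Assign each remaining vertex to its last large ancestor $w$. Put $\phi_w=(\rho^4/V_w)^\eta$ if $w$ is large, and $\phi_w=0$ otherwise. Given the strict ancestors of $w$, the expected number of vertices of $\T_N$ assigned to it is at most
\[
N\,\E_w\sum_\pm V_\pm\mathbf 1\{V_\pm<\rho^4\}\le2N\rho^4\cdot\frac{\rho^4}{V_w}\le2N\rho^4\phi_w.
\]
It is thus enough to show that $\sum_n\lev_n[V\phi F]\lesssim1$. We have $V_\pm\phi_\pm\le U_\pm^{1-\eta}V\phi$, so by \eqref{eq:drift},
\[
\lev_{n+1}[V\phi F]\le\beta'\,\lev_n[V\phi F]+C\,\lev_n[V\phi].
\]
Consider the branch that takes each child with probability $U_\pm$. Its volume fractions are independent with density $2u$, so $-\log V$ runs through $0$ and the points of a Poisson process of rate $2$. The expected sum of $\phi$ along this branch equals $\sum_n\lev_n[V\phi]$, and is at most $1+2/\eta$. Summing the recursion proves (a).

For (b), cap the search at $\rho=C\varepsilon^{1/4}$, and scan the whole database if fewer than $m$ points are found within that radius. The answer is always exact. For large $C$ and $N$, the set $\Bx(q,\rho/(2K))$ lies in $\M$ and has volume at least $\varepsilon$. So the scan is needed only outside $\mathcal G$, and it adds $O(1)$ to the expectation. The density of $q$ is bounded, so by (a) the capped search costs $O(\log N)$. \qed
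\end{proof}

\section{Conclusion}

We studied how often an incremental $k$-d tree for the Reeds-Shepp vehicle should split along each privileged axis. For uniform samples and ball-hyperplane pruning, frequencies proportional to the weights give a query exponent of about $0.138$, while periodic sequences can approach $0.090$ and cannot do better. Longitudinal splits are unnecessary, because lateral splits at varying headings already keep the polygons in shape. Adapting the heading splits to the cells removes the polynomial growth.

Our upper bound does not cover periodic sequences with few lateral or many longitudinal splits, and we have not determined the exact logarithmic factors. The proofs also use the product structure of the cells, which is special to this vehicle. It would be interesting to know which privileged axes can be dropped for other nonholonomic systems.

\end{document}
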